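# Correlation Clustering in One Round, Without Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** *KwikCluster* is a serial 3-approximation for correlation clustering. Its parallel versions resolve conflicts between cluster centers over several rounds, or ignore some conflicts and lose accuracy. We show that the factor 3 requires no conflict resolution at all.

In our algorithm *AllWild*, all vertices act as cluster centers at once. Each vertex considers only its first neighbor in a random order. It joins that neighbor's cluster with a probability determined by the overlap of their neighborhoods, and otherwise stays alone. We prove that this is a 3-approximation, with no $\epsilon$ and no additive error. It takes linear work, and its output does not depend on the number of threads or on their schedule.

The algorithm can be run in **one round** of communication, in which each vertex broadcasts $O(\log n)$ bits. Previous distributed algorithms with short messages took $O(\log n)$ rounds for ratio 3 and $O(1/\epsilon)$ rounds for ratio $3+\epsilon$. With shared randomness, we obtain a ratio **strictly below 3**, still in one round. The round cannot be removed: without it, every algorithm has ratio $\Omega(\sqrt n)$.

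## 1 Introduction

In correlation clustering (CC), each pair of $n$ items is marked similar or dissimilar. The task is to partition the items so as to minimize the number of *disagreements*, which are the similar pairs that are separated and the dissimilar pairs that are kept together [1].

The standard algorithm is *KwikCluster*, also called Pivot [2]. It picks a random center, removes the center and its neighbors as one cluster, and repeats. Its expected cost is at most three times the optimum. Whether a vertex may become a center depends on its earlier neighbors, whose status depends on theirs. A parallel implementation has to deal with these chains.

Pan, Papailiopoulos, Oymak, Recht, Ramchandran and Jordan [3] studied how much of this coordination is needed. Their algorithm *C4* makes threads wait for one another and keeps the factor 3. Their *ClusterWild!* lets a batch of $\epsilon n/\Delta$ vertices become centers without any check, where $\Delta$ is the maximum degree. It has an additive error, and its analysis needs a barrier after each batch. They left open what can be guaranteed once the barriers are removed too.

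Later work shortened the chains by truncating them [5, 6, 7], at a loss that vanishes only as the permitted length grows. This suggests a trade-off between coordination and accuracy. We show that, down to ratio 3 and slightly beyond, there is none.

**Our contributions.** We take the idea of *ClusterWild!* to its limit, with a single batch that contains every vertex. On its own this has ratio $\Omega(n)$ on a star. We add one test, which looks at the input graph and never at another vertex's decision. The resulting algorithm, *AllWild*, is a 3-approximation (Theorem 2). It remains one when the test uses only a constant number of sampled neighbors of the center (Theorem 6).

The analysis shows that *AllWild* comes close to ratio 3 only when the optimal clusters are nearly perfect. A one-round voting rule is nearly optimal in that case, and a mixture of the two has ratio $3-\epsilon_0$ for an absolute constant $\epsilon_0>0$ (Theorem 7).

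| Algorithm | Expected cost | Rounds |
|---|---|---|
| *C4* [3] | $3\,\mathsf{OPT}$ | $O(\log n\log\Delta)$, with waiting |
| *ClusterWild!* [3] | $(3+\epsilon)\mathsf{OPT}+O(\epsilon n\log^2 n)$ | $O(\epsilon^{-1}\log n\log\Delta)$ |
| Fischer and Noever [4] | $3\,\mathsf{OPT}$ | $O(\log n)$ |
| Behnezhad et al. [5] | $(3+\epsilon)\mathsf{OPT}$ | $O(1/\epsilon)$ |
| **This paper**, private randomness | $3\,\mathsf{OPT}$ | **1** |
| **This paper**, shared randomness | $(3-\epsilon_0)\mathsf{OPT}$ | **1** |

Proposition 9 gives three lower bounds. One round is necessary. The factor 3 is optimal for algorithms that, like *AllWild*, keep every cluster inside one neighborhood. Finally, the barrier-free *ClusterWild!* of [3] can have ratio $\Omega(P)$ on $P$ threads, so it has to be modified to obtain such a guarantee.

**Notation.** The graph $G=(V,E)$ has the similar pairs as its $m$ edges. We write $N_u$ for the *closed* neighborhood of $u$, so $u\in N_u$, and put $d_u=|N_u|$. For $w\in N_u$, let
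$$y_{uw}=|N_u\cap N_w|,\qquad \alpha_{uw}=|N_u\setminus N_w|,\qquad \beta_{uw}=|N_w\setminus N_u|.$$
We write $x^+=\max\{x,0\}$.

## 2 Two One-Round Algorithms for Correlation Clustering

**Correlation Clustering.** *Partition $V$ so as to minimize the number of edges between parts plus the number of non-edges inside parts. The minimum is $\mathsf{OPT}$.*

In a *one-round algorithm*, each vertex initially knows $n$, its own $O(\log n)$-bit identifier, and the identifiers of its neighbors. It broadcasts one message to its neighbors and then outputs a label. Vertices with equal labels form a cluster. A vertex becomes a singleton by outputting a label reserved for it. With $O(\log n)$-bit messages, this is one round of the broadcast CONGEST model with known neighbors. All ratios are in expectation.

### 2.1 *AllWild*: every vertex is a center

Define
$$g(y,\alpha,\beta)=\min\left\{1,\ \frac{y}{2\beta}\left(1+\frac{(y-2\alpha)^+}{y+\beta}\right)\right\},$$
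with $g=1$ when $\beta=0$. Put $g_{uw}=g(y_{uw},\alpha_{uw},\beta_{uw})$.

> **Algorithm 1: *AllWild***
> 1. Every vertex $w$ draws a rank $\pi_w$ and a threshold $\theta_w$, independently and uniformly from $[0,1]$.
> 2. For all $u$ in parallel:
>    - let $w$ be the vertex of smallest rank in $N_u$;
>    - if $\theta_w\le g_{uw}$, then $u$ *accepts* and outputs the label $w$;
>    - otherwise $u$ *rejects* and becomes a singleton.

The vertex $u$ never learns what $w$ decides. The center $w$ may itself end up in a different cluster.

The factor $y/(2\beta)$ compares the neighbors and the non-neighbors that $u$ could meet in the cluster of $w$. The second factor favors acceptance when $N_u$ lies almost entirely inside $N_w$. The threshold belongs to the center, so that similar vertices tend to accept or reject together.

Algorithm 1 takes one round if $w$ broadcasts $\pi_w$, $\theta_w$ and $N_w$. To shorten the message, $w$ can replace $N_w$ by $d_w$ and $r$ independent uniform samples from $N_w$, which we call *witnesses*. Let $\hat p$ be the fraction of the witnesses of $w$ that lie in $N_u$. In *AllWild with witnesses*, $u$ replaces $g_{uw}$ by
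$$\hat g_{uw}=\min\{1,(1-\eta)\Gamma(\hat p)\},\qquad \Gamma(x)=\frac{x}{2(1-x)}\Big(1+\big(x-2(d_u/d_w-x)^+\big)^+\Big). \tag{1}$$
Here $\Gamma(1)=\infty$, $\eta=2^{-17}$, and $r$ is a sufficiently large absolute constant. Note that $g_{uw}=\min\{1,\Gamma(y_{uw}/d_w)\}$.

### 2.2 *Vote*: labels from outside the neighborhood

To beat 3, a vertex must be able to follow its neighbors to a center that it is not adjacent to. Our second algorithm does this using shared randomness.

> **Algorithm 2: *Vote***
> 1. All vertices share two uniformly random orders $\sigma_1,\sigma_2$ of $V$ and a uniform $t\in[1/3,2/3]$, all independent.
> 2. Every $w$ broadcasts $d_w$ and, for $i=1,2$, the set $L_i(w)$ of the first $\min\{2,d_w\}$ vertices of $N_w$ under $\sigma_i$.
> 3. For all $u$ in parallel:
>    - let $\phi_i(u,x)$ be the fraction of $w\in N_u$ with $x\in L_i(w)$;
>    - let $x_i(u)$ be the $\sigma_i$-first vertex $x$ with $\phi_i(u,x)>t$;
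>    - if $x_1(u)$ and $x_2(u)$ both exist, and at least one of them is a vertex $x\in N_u$ with $d_x\le 2d_u$, output $(x_1(u),x_2(u))$;
>    - otherwise become a singleton.

## 3 Theoretical Guarantees

We first bound the running time, then prove the approximation ratios, and end with the lower bounds. Proofs not given here are in Appendix A.

### 3.1 Number of rounds and running time

Both algorithms take one round by construction. In shared memory, we treat the random choices as read-only data drawn in advance, as is done with the random order in [3].

**Lemma 1.** *Given sorted adjacency lists, AllWild computes the label of $u$ in expected time $O(d_u)$. With witnesses, this bound holds in the worst case, and $P$ threads of equal speed finish in time $O((m+n)/P+\Delta)$. In both versions no thread reads another thread's output, so the clustering is the same under every schedule.*

*Proof.* One scan of $N_u$ finds $w$, and $r$ more scans evaluate (1). Without witnesses, merging the two lists gives $y_{uw}$ in time $O(d_u+d_w)$. If $d_w\ge2d_u$, then $g_{uw}\le y_{uw}/\beta_{uw}\le 2d_u/d_w$. In that case the merge is needed only when $\theta_w\le 2d_u/d_w$, so its expected cost is $O(d_u)$. For the parallel bound, split the vertices in advance into $P$ blocks, each of total degree $O((m+n)/P+\Delta)$. ∎

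### 3.2 Approximation ratio

Fix an optimal clustering. Call a pair *internal* if it lies within one optimal cluster, and *crossing* otherwise. For a vertex $u$ in the optimal cluster $K$, define
$$B_u=N_u\cap K,\qquad R_u=N_u\setminus K,\qquad k_u=|B_u|,\qquad s_u=|R_u|,\qquad \mu_u=|K\setminus N_u|.$$
The optimum has $e_u=\mu_u+s_u$ disagreements at $u$, so $\sum_u e_u=2\,\mathsf{OPT}$. Put
$$n_u=|N_u\cup K|=k_u+e_u=d_u+\mu_u,\qquad Q=\sum_{u\in V}\frac{e_u^2}{n_u}.$$
Thus $Q$ weights the disagreements at $u$ by the relative error $e_u/n_u\le1$. It is much smaller than $\mathsf{OPT}$ when the optimal clusters are nearly perfect.

#### 3.2.1 *AllWild* matches *KwikCluster*

**Theorem 2.** *On every graph, AllWild has expected cost at most $3\,\mathsf{OPT}-Q/128$.*

We compare directly with the optimal clustering and do not use bad triangles. If every vertex accepted, at most $2\,\mathsf{OPT}-Q$ internal edges would be cut in expectation. The spare terms in that estimate have to pay for two further errors: accepting a center from another optimal cluster, and rejecting a center from one's own. The function $g$ is chosen so that both fit.

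The first error is controlled by the following property of $g$.

**Lemma 3.** *For every edge $uw$,*
$$\frac{g_{uw}\beta_{uw}}{d_u}+\frac{g_{wu}\beta_{wu}}{d_w}\le \frac{y_{uw}}{2d_u}+\frac{y_{uw}}{2d_w}.$$

*Proof.* Write $y,\alpha,\beta$ for $y_{uw},\alpha_{uw},\beta_{uw}$, so that $\beta_{wu}=\alpha$ and $\alpha_{wu}=\beta$. If $\alpha,\beta\le y/2$, use $g\le1$. If $\alpha,\beta\ge y/2$, the definition of $g$ bounds both numerators on the left by $y/2$. Otherwise, by symmetry, $\alpha<y/2<\beta$. Since $y\le d_u$ and $y+\beta=d_w$,
$$\frac{g_{uw}\beta}{d_u}\le\frac{y}{2d_u}+\frac{y/2-\alpha}{d_w}.$$
Adding $g_{wu}\alpha/d_w\le\alpha/d_w$ gives the claim. ∎

For the second error we need some notation for pairs. For $u\in K$ and $w\in B_u$, let
$$b_{uw}=|B_u\cap B_w|,\qquad c_{uw}=|R_u\cap R_w|,\qquad n_{uw}=|N_u\cup N_w\cup K|.$$
Give each center the allowance $\tau_w=\dfrac{63}{64}\cdot\dfrac{e_w^2}{n_wk_w^2}$. For $\rho\in[0,1]$, define
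$$Z_{uw}(\rho)=b_{uw}(\rho-n_u\tau_w)^+-\frac{\mu_u\rho}{2}-\frac{\mu_ue_u}{2k_u}-\Big(e_u-\frac{c_{uw}}2\Big)\frac{n_{uw}-n_u}{n_{uw}} .$$
This measures the unpaid cost when $u$ rejects $w$ with probability $\rho$. We state the accounting in a form that also covers witnesses.

**Lemma 4.** *Run Algorithm 1 with random numbers $a_{uw}\in[0,1]$ in place of the $g_{uw}$. Suppose that the family $(a_{uw})$ is independent of the ranks and thresholds, and that $\mathbb E\,a_{uw}\le g_{uw}$ for all $w\in N_u$. Then*
$$\mathbb E[\mathrm{cost}]\le 3\,\mathsf{OPT}-\frac{Q}{128}+\sum_u\frac1{n_u}\sum_{w\in B_u}\mathbb E\,Z_{uw}(1-a_{uw}).$$

*Proof.* Put $\rho_{uw}=1-a_{uw}$. Distinct vertices $u,v$ share a cluster exactly when the first vertex of $N_u\cup N_v$ lies in $N_u\cap N_v$ and both accept it. Given $(a_{uw})$, this has probability
$$T_{uv}=\frac{1}{|N_u\cup N_v|}\sum_{w\in N_u\cap N_v}\min\{a_{uw},a_{vw}\}. \tag{2}$$
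Comparing with the optimum pair by pair, we get $\mathbb E[\mathrm{cost}]\le\mathsf{OPT}+\mathbb E[W+I-S]$, where
$$W=\sum_{\text{crossing non-edges}}T_{uv},\qquad I=\sum_{\text{internal edges}}(1-T_{uv}),\qquad S=\sum_{\text{internal non-edges}}(1-T_{uv}).$$

*Crossing non-edges.* Consider the term of (2) for a crossing non-edge and a common neighbor $w$. At least one endpoint $u$ has $w\in R_u$. The other endpoint then lies in $N_w\setminus N_u$, and the term is at most $a_{uw}/d_u$. Applying Lemma 3 to each crossing edge,
$$\mathbb E\,W\le\sum_u\sum_{w\in R_u}\frac{g_{uw}\beta_{uw}}{d_u}\le\sum_u\sum_{w\in R_u}\frac{y_{uw}}{2d_u}\le\sum_u\frac{s_u^2+\sum_{v\in B_u}c_{uv}}{2d_u}. \tag{3}$$
The last step uses $\sum_{w\in R_u}y_{uw}=\sum_{v\in N_u}|R_u\cap N_v|$, with $N_u$ split into $R_u$ and $B_u$.

*Internal edges.* For an internal edge $uv$, keep only the terms $w\in B_u\cap B_v$ in (2), and enlarge the denominator to $n_{uv}$. Since $n_{uv}-b_{uv}\le e_u+e_v-c_{uv}$ and $n_{uv}\ge\max\{n_u,n_v\}$,
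$$1-T_{uv}\le\frac{e_u+e_v-c_{uv}}{n_{uv}}+\sum_{w\in B_u\cap B_v}\max\Big\{\frac{\rho_{uw}}{n_u},\frac{\rho_{vw}}{n_v}\Big\}.$$
Each maximum is at most $\tau_w+(\rho_{uw}/n_u-\tau_w)^++(\rho_{vw}/n_v-\tau_w)^+$. A fixed $w$ occurs for at most $k_w^2/2$ edges, and a fixed pair $(u,w)$ occurs for at most $b_{uw}$ edges. Therefore
$$I\le\sum_u\sum_{v\in B_u}\frac{e_u-c_{uv}/2}{n_{uv}}+\frac{63}{128}Q+\sum_u\sum_{w\in B_u}\frac{b_{uw}}{n_u}(\rho_{uw}-n_u\tau_w)^+. \tag{4}$$

*Internal non-edges.* A pair is separated whenever one endpoint rejects. So $1-T_{uv}$ is at least the average of the two rejection probabilities. The vertex $u$ rejects with probability $\sum_{w\in N_u}\rho_{uw}/d_u$, and hence
$$S\ge\sum_u\sum_{w\in B_u}\frac{\mu_u\rho_{uw}}{2n_u}. \tag{5}$$

*Adding up.* In the first sum of (4), write $\frac1{n_{uv}}=\frac1{n_u}-\frac{n_{uv}-n_u}{n_un_{uv}}$. The second part gives the last term of $Z_{uv}$. We combine the first part with (3). Using $\sum_{v\in B_u}c_{uv}\le k_us_u$ and $s_un_u+k_u\mu_u=d_ue_u$,
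$$\begin{aligned}
\sum_{v\in B_u}\frac{e_u-c_{uv}/2}{n_u}+\frac{s_u^2+\sum_{v\in B_u}c_{uv}}{2d_u}
&\le\frac{k_ue_u}{n_u}+\frac{s_u^2}{2d_u}+\frac{k_us_u\mu_u}{2d_un_u}\\
&=\frac{k_ue_u}{n_u}+\frac{s_ue_u}{2n_u}
= e_u-\frac{e_u^2}{2n_u}-\frac{\mu_ue_u}{2n_u}.
\end{aligned}$$
Summed over $u$, the first two terms of the last expression give $2\,\mathsf{OPT}-Q/2$. Its final term, spread evenly over $w\in B_u$, gives the third term of $Z_{uw}$. The first two terms of $Z_{uw}$ come from (4) and (5). Finally, $-Q/2+63Q/128=-Q/128$. ∎

The next lemma says that, for our choice of $g$, nothing is left unpaid.

**Lemma 5.** *For every $u$ and every $w\in B_u$, we have $Z_{uw}(1-g_{uw})\le0$.*

Lemma 5 is proved in Appendix A.1. Theorem 2 follows from Lemmas 4 and 5 with $a_{uw}=g_{uw}$.

The slack $Q/128$ also absorbs the error from sampling, as we show in Appendix A.2.

**Theorem 6.** *For a sufficiently large absolute constant $r$, AllWild with witnesses runs in one round, with $O(\log n)$-bit messages and private randomness, and has expected cost at most $3\,\mathsf{OPT}-Q/256$.*

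#### 3.2.2 Beating *KwikCluster* in one round

**Theorem 7.** *There are an absolute constant $\epsilon_0>0$ and a one-round algorithm, with $O(\log n)$-bit messages and shared randomness, whose expected cost is at most $(3-\epsilon_0)\mathsf{OPT}$ on every graph.*

The reason is that the loss of *Vote* is governed by the same quantity $Q$ that *AllWild* saves.

**Lemma 8.** *There is an absolute constant $C_0$ such that Vote has expected cost at most $\mathsf{OPT}+C_0Q$.*

*Proof of Theorem 7.* Let $\gamma=1/(256C_0+1)$. Using a shared coin, run *Vote* with probability $\gamma$, and *AllWild* with witnesses otherwise. By Theorem 6 and Lemma 8, the expected cost is at most
$$(3-2\gamma)\mathsf{OPT}+\Big(\gamma C_0-\frac{1-\gamma}{256}\Big)Q=(3-2\gamma)\mathsf{OPT}.\qquad ∎$$

### 3.3 Lower bounds

**Proposition 9.**

*(a) If the label of each vertex $u$ depends only on $n$, $u$, $N_u$ and shared randomness, then the approximation ratio is $\Omega(\sqrt n)$.*

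*(b) If every output cluster is contained in some closed neighborhood, then the ratio is at least $3-6/n$ for even $n\ge6$, whatever the number of rounds.*

*(c) For $P\le n/2$ threads, the asynchronous ClusterWild! of [3, Algorithm 3] has ratio $\Omega(P)$ under some schedule.*

## 4 Related Work

Bansal, Blum and Chawla introduced CC [1], and *KwikCluster* is due to Ailon, Charikar and Newman [2]. Parallel versions with polylogarithmically many rounds come from [8, 9, 3]. Fischer and Noever [4] showed that the natural parallel simulation of *KwikCluster* takes $\Theta(\log n)$ rounds in the worst case. Cohen-Addad et al. [10] obtained a large constant ratio in constantly many rounds.

Behnezhad, Charikar, Ma and Tan [5] stop the simulation after $j$ peeling steps and prove the ratio $3+8/(2j-1)$. For a single step, this is 11. Other truncations give $3+\epsilon$ in one streaming pass [6], and with $O(\Delta/\epsilon)$ probes per vertex [7]. The algorithm of [7] also needs no coordination in shared memory, but it explores the graph to distance $O(1/\epsilon)$, and its bound stays above 3.

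Much better ratios are known with more resources. They include $2.4+\epsilon$ in polylogarithmic depth [11], ratios below 2 in a large constant number of rounds of massively parallel computation [12, 13], and 1.387 in polynomial time [14]. We do not improve on those ratios. To our knowledge, however, no ratio close to 3 was known for one round of communication between neighbors.

Several of our ingredients have precedents. Labeling a set by its first element in a random order is Broder's min-wise hashing [15]. The use of one threshold per center follows the rounding of Kleinberg and Tardos [16].

The closest earlier analysis is that of Davies, Moseley and Newman [17], who study the Jaccard distance between closed neighborhoods. They bound its fractional cost by $6\,\mathsf{OPT}$ on regular graphs, which together with [15] gives a one-round 6-approximation there. They also observe that the bound fails on stars. For general graphs they adjust the distance and round it sequentially, with a large constant ratio.

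Behnezhad, Charikar, Cohen-Addad, Ghafari and Ma [18] obtain 2.997 by modifying a complete run of *KwikCluster*. They turn dissimilar neighbors of a center into singletons and add similar non-neighbors. *AllWild* and *Vote* use these two kinds of correction without any underlying run of *KwikCluster*. Treating nearly perfect clusters separately goes back to [1], and it is used in [10, 19].

## 5 Conclusions and Future Directions

The guarantee of *KwikCluster* can be matched, and slightly improved, by vertices that decide simultaneously after a single broadcast. The best ratio achievable in one round remains open. So does the question of whether private randomness suffices to go below 3.

Algorithm 1 has no parameters. In contrast, the constants $r$ and $1/\epsilon_0$ given by our proofs are large, and we have not optimized them. We report no experiments. *AllWild* reads every edge, whereas *KwikCluster* reads only the edges at its centers, so a comparison on real multicore machines would be informative.

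## References

[1] N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning*, 2004.

[2] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.

[3] X. Pan, D. Papailiopoulos, S. Oymak, B. Recht, K. Ramchandran, M. I. Jordan. Parallel correlation clustering on big graphs. arXiv:1507.05086.

[4] M. Fischer, A. Noever. Tight analysis of randomized greedy MIS. arXiv:1707.05124.

[5] S. Behnezhad, M. Charikar, W. Ma, L.-Y. Tan. Almost 3-approximate correlation clustering in constant rounds. arXiv:2205.03710.

[6] S. Chakrabarty, K. Makarychev. Single-pass pivot algorithm for correlation clustering. Keep it simple! NeurIPS 2023.

[7] M. Dalirrooyfard, K. Makarychev, S. Mitrović. Pruned Pivot: correlation clustering algorithm for dynamic, parallel, and local computation models. arXiv:2402.15668.

[8] G. Blelloch, J. Fineman, J. Shun. Greedy sequential maximal independent set and matching are parallel on average. SPAA 2012.

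[9] F. Chierichetti, N. Dalvi, R. Kumar. Correlation clustering in MapReduce. KDD 2014.

[10] V. Cohen-Addad, S. Lattanzi, S. Mitrović, A. Norouzi-Fard, N. Parotsidis, J. Tarnawski. Correlation clustering in constant many parallel rounds. arXiv:2106.08448.

[11] N. Cao, S.-E. Huang, H.-H. Su. Breaking 3-factor approximation for correlation clustering in polylogarithmic rounds. arXiv:2307.06723.

[12] V. Cohen-Addad, D. R. Lolck, M. Pilipczuk, M. Thorup, S. Yan, H. Zhang. Combinatorial correlation clustering. arXiv:2404.05433.

[13] N. Cao et al. Solving the correlation cluster LP in sublinear time. STOC 2025.

[14] D. García-Soriano, A. Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829.

[15] A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[16] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

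[17] S. Davies, B. Moseley, H. Newman. Simultaneously approximating all $\ell_p$-norms in correlation clustering. arXiv:2308.01534.

[18] S. Behnezhad, M. Charikar, V. Cohen-Addad, A. Ghafari, W. Ma. Fully dynamic correlation clustering: breaking 3-approximation. arXiv:2404.06797.

[19] D. R. Lolck, M. Thorup, S. Yan. Pivot based correlation clustering in the presence of good clusters. arXiv:2603.12052.

## A Proofs of Theoretical Guarantees

### A.1 The cost of rejections

We reduce Lemma 5 to the following elementary inequality.

**Lemma A.1.** *Let $\mu,\mu',s,s'\ge0$ with $\mu<2$. Put $\alpha=\mu'+s'$ and $\beta=\mu+s$. Suppose that $\beta>1/2$, and that either $\alpha\le1/2$ or $s'=0$. Let*
$$F=\beta+\frac12-\frac{1-\min\{\alpha,1/2\}}{\beta}.$$
*Then*
$$\Big(1-\frac\mu2\Big)F\le\frac{63}{64}\cdot\frac{(s+\mu')^2}{1+\mu}+(\mu+s')(1+\beta)\left(\frac{\mu}{2(1+\mu')}+\frac{s}{1+\alpha+\beta}\right). \tag{6}$$

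*Proof.* Put $\vartheta=1-\mu/2>0$, and note that $(1+\mu)\vartheta\le9/8$.

**Case 1: $\alpha\le1/2$.** Let $U=1+\alpha+\beta$ and $L=\beta(1+\beta)/U$. Since $U/(1+\mu')\ge1+2\beta/3$,
$$U\left(\frac{\mu}{2(1+\mu')}+\frac sU\right)\ge s+\frac\mu2+\frac{\mu\beta}3=\beta\vartheta+\frac{\mu(5\beta-3)}6\ge\kappa\beta\vartheta .$$
Here $\kappa=1$ if $\beta\ge3/5$, and $\kappa=7/8$ otherwise. In the latter case we used $\mu\le\beta$, $\vartheta\ge7/10$ and $(3-5\beta)/6\le1/12$.

Write $x=s+\mu'$, so that $\mu+s'=\alpha+\beta-x$. The right side of (6), divided by $\vartheta$, is at least
$$\kappa\Big(\frac78x^2+(\alpha+\beta-x)L\Big)\ge\kappa f,\qquad\text{where}\quad f=(\alpha+\beta)L-\frac27L^2 .$$
It remains to show that $\kappa f\ge F$. Fix $\beta$. Then $f=\beta(1+\beta)-L-\frac27L^2$ is concave in $\alpha$, because $L$ is positive and convex in $\alpha$. Also $F$ is affine in $\alpha\in[0,1/2]$. So it suffices to check the two endpoints.

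*The endpoint $\alpha=0$.* Here $f=5\beta^2/7$. Since $1/\beta\ge2-\beta$, we have $F\le2\beta-3/2$, which is negative if $\beta<3/5$. Otherwise $\kappa=1$, and $5\beta^2/7-2\beta+3/2>0$ because its discriminant is $4-30/7<0$.

*The endpoint $\alpha=1/2$.* Here $F=(1+\beta)(1-\frac1{2\beta})$. If $\beta<3/5$, then $F\le(1+\beta)/6$. Using $(1+\beta)/4\le L\le\beta$,
$$\kappa f\ge\frac78\cdot\frac{1+\beta}4\Big(\frac12+\frac{5\beta}7\Big)\ge\frac3{16}(1+\beta)\ge F .$$
If $\beta\ge3/5$, put $t=2\beta-1>0$. Expanding gives
$$f-F=\frac{(t+3)\,(5t^4+30t^3+11t^2-90t+50)}{28\,(t+1)(t+4)^2}.$$
The function $5t^4+30t^3+11t^2$ is convex for $t\ge0$. Its tangent at $t=5/6$ has slope $92.40\ldots$ and intercept $-49.59\ldots$. So the function exceeds $90t-50$, and $f\ge F$.

**Case 2: $s'=0$ and $\mu'>1/2$.** Now $F=\beta+\frac12-\frac1{2\beta}$ does not depend on $\mu'$, and $F\le9\beta/8$ because $(\beta-2)^2\ge0$.

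We also have $\mu(1+\mu)\vartheta\le9/8$. This is clear for $\mu\le1$, and for $\mu=1+x$ with $x\ge0$ the product is $(1-x^2)(1+x/2)\le 1+x/2-x^2\le17/16$. Consequently
$$(1+\mu)\vartheta F\le\frac{81}{64}(1+s).$$

Let $H(\mu')$ denote the right side of (6), and let $\lambda=\frac{3}{2(1+\mu')}<1$. The second term of $H(\mu')$ is at least $\lambda$ times its value at $1/2$. The first term exceeds its value at $1/2$ by
$$\frac{63}{64}\cdot\frac{(\mu'-\frac12)(2s+\mu'+\frac12)}{1+\mu}\ge(1-\lambda)\frac{189}{128}\cdot\frac{2s+1}{1+\mu}\ge(1-\lambda)\vartheta F .$$
Hence $H(\mu')\ge\lambda H(1/2)+(1-\lambda)\vartheta F$. Case 1 gives $H(1/2)\ge\vartheta F$, which completes the proof. ∎

*Proof of Lemma 5.* Let $\rho=1-g_{uw}$. If $\rho\le n_u\tau_w$, then every term of $Z_{uw}(\rho)$ is nonpositive. So assume $\rho>n_u\tau_w\ge0$. Let $K$ be the optimal cluster of $u$ and $w$, and put $b=b_{uw}$, $c=c_{uw}$ and
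$$\mu=|B_w\setminus B_u|,\quad \mu'=|B_u\setminus B_w|,\quad s=|R_w\setminus R_u|,\quad s'=|R_u\setminus R_w|,\quad z=|K\setminus(B_u\cup B_w)|.$$
Then $y_{uw}=b+c$, $\alpha:=\alpha_{uw}=\mu'+s'$ and $\beta:=\beta_{uw}=\mu+s$. We have $b\ge1$, since $u\in B_u\cap B_w$. The claim is homogeneous in the counts, so we divide all of them by $b$. It becomes
$$\rho\Big(1-\frac{\mu+z}2\Big)\le\frac{63}{64}\cdot\frac{n_ue_w^2}{n_w(1+\mu)^2}+\frac{(\mu+z)(\mu+s'+c+z)}{2(1+\mu')}+\frac{s\,(\mu+s'+z+c/2)}{1+\alpha+\beta+c+z}. \tag{7}$$
This is trivial if $\mu\ge2$, so assume $\mu<2$.

*The left side.* The function $g$ is nondecreasing in $y$, so $0<\rho\le1-g(1,\alpha,\beta)$. This forces $\beta>1/2$, and it gives $\rho\le F/(1+\beta)$ with $F$ as in Lemma A.1. So the left side is at most $(1-\mu/2)F/(1+\beta)$.

*The first term on the right.* We have $n_u\ge1+\mu+\mu'$, $e_w\ge s+\mu'$ and $n_w=1+\mu+e_w$. Since $e^2/(1+\mu+e)$ increases with $e$,
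$$\frac{n_ue_w^2}{n_w(1+\mu)^2}\ge\frac{(1+\mu+\mu')(s+\mu')^2}{(1+\beta+\mu')(1+\mu)^2}\ge\frac{(s+\mu')^2}{(1+\beta)(1+\mu)} .$$

*The other two terms.* Their sum is nondecreasing in $z$ and in $s'$. So we may set $z=0$ and lower $s'$ to $\min\{s',(1/2-\mu')^+\}$. This does not change $F$, and afterwards $\alpha\le1/2$ or $s'=0$. The derivative of their sum with respect to $c$ is now
$$\frac{\mu}{2(1+\mu')}+\frac{s\,(1+\mu'+s-\mu-s')}{2(1+\alpha+\beta+c)^2}.$$
It is nonnegative, because $s'\le1$ and $s/(1+\alpha+\beta+c)^2\le1/(1+\mu')$. So we may set $c=0$ as well.

After multiplication by $1+\beta$, the inequality that remains is (6). ∎

### A.2 Short messages

*Proof of Theorem 6.* Fix $w\in N_u$. Put $p=y_{uw}/d_w$ and $q=1-p=\beta_{uw}/d_w$. Let $h(x)=\min\{1,(1-\eta)\Gamma(x)\}$, so that $\hat g_{uw}=h(\hat p)$. We have
$$\frac{x}{2(1-x)}\le\Gamma(x)\le\frac x2+\frac{x^2}{1-x}.$$
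Hence $h(x)=1$ for $x\ge0.7$, and $h(x)\le(1-\eta)(x/2+4x^2)$ on $[0,1]$. On $[0,0.7]$, the function $\Gamma$ is Lipschitz with a constant that does not depend on the degrees. So $\mathbb E|h(\hat p)-h(p)|=O(r^{-1/2})$, with an absolute constant.

We claim that, for large $r$,
$$\mathbb E\,\hat g_{uw}\le g_{uw}\qquad\text{and}\qquad\mathbb E\,|\hat g_{uw}-g_{uw}|\le32\eta\,q^2 . \tag{8}$$

For the first bound we may assume $g_{uw}<1$. Then $g_{uw}=\Gamma(p)\ge p/2$ and $h(p)=(1-\eta)g_{uw}$.

- If $p\le\eta/16$, take $r\ge16/\eta$. Since $\mathbb E\hat p^2\le p^2+p/r$, we get $\mathbb E\hat g_{uw}\le(1-\eta)\frac p2(1+8p+8/r)\le p/2$.
- If $p>\eta/16$, then $\mathbb E\hat g_{uw}\le g_{uw}-\eta^2/32+O(r^{-1/2})\le g_{uw}$.

For the second bound there are again two cases.

- If $q\ge1/4$, the expected error is at most $\eta+O(r^{-1/2})\le2\eta\le32\eta q^2$.
- If $q<1/4$, then $g_{uw}=1$, and an error requires more than $0.3r$ witnesses outside $N_u$. A union bound over two such witnesses bounds its probability by $r^2q^2\,\mathbb P[\mathrm{Bin}(r-2,1/4)\ge0.3r-2]$. The last factor is exponentially small in $r$.

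This proves (8), so Lemma 4 applies with $a_{uw}=\hat g_{uw}$.

For $u,w$ in the optimal cluster $K$, the function $Z_{uw}$ is $|K|$-Lipschitz. Making $w$ a singleton cannot improve the optimum, so $\mu_w\le k_w$, and hence $d_w\ge n_w/2$. Since $\beta_{uw}\le\mu_u+s_w$, we get $q^2\le8(\mu_u^2+s_w^2)/n_w^2$. By Lemma 5, (8) and $n_u,n_w\ge|K|$, the sum in Lemma 4 is at most
$$32\eta\sum_K\sum_{u,w\in K}\frac{|K|}{n_u}\cdot\frac{8(\mu_u^2+s_w^2)}{n_w^2}\le256\eta\sum_u\frac{\mu_u^2+s_u^2}{n_u}\le\frac Q{512}.$$

Finally, truncate ranks and thresholds to $\ell=\lceil5\log_2n\rceil+11$ bits, and break ties by identifier. The output changes only if two truncated ranks coincide or some $\theta_w$ is within $2^{-\ell}$ of some $\hat g_{uw}$. This has probability at most $3n^22^{-\ell}$, so the expected cost grows by at most $1/(512n)$. If $\mathsf{OPT}>0$, then $Q\ge1/n$, and this is at most $Q/512$. If $\mathsf{OPT}=0$, the graph is a disjoint union of cliques, and the algorithm always recovers them. The remaining slack is $Q/128-2Q/512=Q/256$. ∎

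### A.3 The cost of *Vote*

*Proof of Lemma 8.* Put $\delta_v=e_v/n_v$, and call $v$ *good* if $\delta_v\le1/100$. Let $K$ be an optimal cluster of size $k$. A good $v\in K$ satisfies
$$0.99k\le k_v\le d_v\le k/0.99,\qquad s_v\le\delta_vk/0.99\le k/99 .$$
Define $\bar\delta^2=\frac1k\sum_{v\in K}\delta_v^2$ and $f(x)=|N_x\cap K|/k$. Let $x_i(K)$ be the $\sigma_i$-first vertex with $f(x)>t$, if there is one.

Call $u\in K$ *faithful* if it outputs $(x_1(K),x_2(K))$ and at least one of these two vertices is a good member of $K$. We first prove that
$$\mathbb P[u\text{ is not faithful}]=O(\delta_u^2+\bar\delta^2). \tag{9}$$

We may assume $\delta_u,\bar\delta\le10^{-3}$. Let $C$ be the set of good members of $K$. Markov's inequality gives $|K\setminus C|\le10^4\bar\delta^2k\le10\bar\delta k\le k/100$.

Let $X=\{x\notin C:f(x)\ge1/4\}$. Each vertex of $X\setminus K$ has at least $k/5$ neighbors in $C$, while $\sum_{v\in C}s_v\le2\bar\delta k^2$. Hence $|X|\le20\bar\delta k$.

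Fix $i$, and let $c$ be the $\sigma_i$-first vertex of $C$. For any set $Y$ disjoint from $C$, the expected number of its members before $c$ is at most $|Y|/|C|$. The probability that at least two of them precede $c$ is at most $(|Y|/|C|)^2$.

Let $M$ be the number of vertices of $X$ before $c$. Let $\lambda$ be the fraction of $w\in K$ for which at least two members of $N_w$ precede $c$. For $w\in C$ we have $|N_w\setminus C|\le(2\delta_w+10\bar\delta)k$, and the other $w$ form an $O(\bar\delta^2)$ fraction of $K$. Therefore
$$\mathbb E M=O(\bar\delta),\qquad\mathbb P[M\ge2]=O(\bar\delta^2),\qquad\mathbb E\lambda=O(\bar\delta^2).$$

The uniform distributions on $N_u$ and on $K$ are at total variation distance at most $\delta_u$. Suppose $x$ equals or precedes $c$. If $w\in K$ is not counted in $\lambda$, then $x\in L_i(w)$ exactly when $x\in N_w$. So
$$|\phi_i(u,x)-f(x)|\le\delta_u+\lambda .$$

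Now suppose that $\lambda\le1/20$ and $M\le1$. Then $c$ passes both tests $f>t$ and $\phi_i>t$, and every earlier vertex outside $X$ fails both. If a vertex of $X$ precedes $c$, the two tests differ on it with probability at most $3(\delta_u+\lambda)$ over the choice of $t$. Thus $x_i(u)$ exists and equals $x_i(K)$, except with probability at most
$$20\,\mathbb E\lambda+\mathbb P[M\ge2]+3\delta_u\,\mathbb EM+3\,\mathbb E\lambda=O(\delta_u^2+\bar\delta^2).$$

Moreover, $x_i(K)\in C\cap N_u$ unless $M\ge1$ or $c\notin N_u$. This exceptional event depends only on $\sigma_i$ and has probability $O(\bar\delta+\delta_u)$. So it occurs for both values of $i$ with probability $O(\delta_u^2+\bar\delta^2)$. Every $x\in C\cap N_u$ has $d_x\le2d_u$, and (9) follows.

*Every additional disagreement has an unfaithful endpoint.* Two faithful members of the same optimal cluster have the same label. Suppose that faithful members of different optimal clusters $K,K'$ had the same label, with $|K|\ge|K'|$. This label contains a good vertex $x\in K'$. Since $x=x_i(K)$ for some $i$, we get $s_x>|K|/3\ge|K'|/3$. This contradicts $s_x\le|K'|/99$.

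*The cluster of any vertex $u$ has at most $14d_u$ members.* Suppose $u$ outputs a pair. The pair contains a vertex $x$ with $d_x\le2d_u$. Any $v$ with the same label has more than $d_v/3$ members of $N_v$ in $N_x$, so $d_v<6d_u$. Also, $v$ lies in $N_{x'}$ for some member $x'$ of the pair with $d_{x'}\le2d_v<12d_u$. The bound follows.

So an unfaithful vertex $u$ is in at most $15d_u\le15n_u$ disagreements. If $\delta_u\ge1/2$, then $n_u\le4n_u\delta_u^2$. Otherwise $n_u\le2k$, and (9) bounds the expected contribution of $u$ by $O(n_u\delta_u^2+k\bar\delta^2)$. Finally, $k^2\bar\delta^2\le\sum_{v\in K}n_v\delta_v^2$. Summing over all vertices, the expected number of additional disagreements is $O(\sum_un_u\delta_u^2)=O(Q)$. ∎

### A.4 Lower bounds

*Proof of Proposition 9.* (a) Let $\varrho$ be the ratio. Split $V$ into a set $D$ of size $d=\lceil\sqrt n\rceil$ and its complement $A$.

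For distinct $u,v\in A$, let $G_{uv}$ be the clique on $D\cup\{u,v\}$ minus the edge $uv$, with all other vertices isolated. Its optimum is at most 1, while separating $u$ from $v$ costs at least $d$. So the algorithm separates them with probability at most $\varrho/d$.

Let $G$ contain exactly the edges that have an endpoint in $D$. Its optimum is at most $d(n-d)$. The vertices $u$ and $v$ have the same neighborhoods in $G$ as in $G_{uv}$, so their labels have the same joint distribution. Hence
$$\binom{n-d}2\Big(1-\frac\varrho d\Big)\le\varrho\,d\,(n-d).$$
It follows that $\varrho\ge\min\{d/2,\ (n-d-1)/(4d)\}=\Omega(\sqrt n)$.

(b) Take the complete graph minus a perfect matching, a standard tight example for *KwikCluster*. Its optimum is at most $n/2$. A clustering that separates $X$ pairs, $Y$ of them in the matching, costs $n/2+X-2Y$.

No closed neighborhood is all of $V$, so the largest cluster has $n-j$ vertices for some $j\ge1$. If $j\le n/2$, then $X-2Y\ge j(n-j)-2j\ge n-3$. Otherwise $X\ge nj/2$, so $X-2Y\ge n^2/4-n\ge n-3$. In both cases the cost is at least $3n/2-3$.

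(c) In asynchronous *ClusterWild!*, each thread repeatedly takes the first remaining vertex in the random order and clusters its neighborhood. Take a star, whose optimum is less than $n$. Let the threads take the first $P$ vertices, and let all of them finish before any takes another. With probability $P/n$, the center of the star is among these vertices. The other $n-P$ vertices are then leaves, and they all join its cluster. So the expected cost is at least $\frac Pn\binom{n-P}2=\Omega(Pn)$. ∎
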